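# Two Edges Are Enough: Tight Worst-Case Guarantees for Beam Search

Claude

*Autonomous unpublished manuscript*

## Abstract

Users of graph-based nearest-neighbor indices fix a small degree and gain accuracy by widening the beam. Worst-case theory has pointed the other way. Gollapudi et al. (2025) showed that beam search on sorted $\alpha$-reachable graphs has approximation factor $\frac{\alpha}{\alpha-1}$ in Euclidean space, and that no beam width improves it. We show that, on the right graph, width can replace degree entirely. For any dataset of doubling dimension $\Delta$ and aspect ratio $\delta$, we prove the following.

- There is a single random graph of **out-degree two** on which ordinary beam search finds $(1+\epsilon)$-approximate $k$ nearest neighbors, with $\epsilon$ and $k$ chosen at query time. A width and step budget of $k+O(1/\epsilon)^{\Delta}\log(2\delta)\log(2k)$ suffice for any constant success probability.
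- For $k=1$ this cost is optimal up to a factor $2^{O(\Delta)}$, over all graphs of all degrees, and even over all comparison-based algorithms.
- After adding one random edge per vertex and distance scale to an $\alpha$-reachable graph, beam search reaches accuracy $1+\epsilon$ at a width independent of the size and aspect ratio of the dataset.

## 1. Introduction

Let $P$ be a set of $n$ points in a metric space $(X,D)$. Given a query $q\in X$, approximate nearest-neighbor search asks for $k$ points of $P$ that are almost as close to $q$ as its true nearest neighbors $a_1,\dots,a_k$. We call an answer $b_1,\dots,b_k$ *$(1+\epsilon)$-accurate* if
$$D(b_j,q)\le(1+\epsilon)\,D(a_j,q)\qquad\text{for all } j\le k .$$

Indices such as HNSW (Malkov & Yashunin, 2016) and DiskANN (Subramanya et al., 2019) store a directed graph on $P$ and answer queries by *beam search*. The degree is fixed when the index is built. The beam width $L$ is chosen at query time, and it is the parameter with which users trade speed for accuracy.

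The worst-case analysis of these indices does not account for this use of $L$. Indyk & Xu (2023) proved that greedy search on an $\alpha$-reachable graph has approximation factor $\frac{\alpha+1}{\alpha-1}$. Gollapudi et al. (2025) extended the bound to beam search, and improved it to $\frac{\alpha}{\alpha-1}$ for sorted pruning in Euclidean space. They also showed that both factors are tight *for every $L$*, because a tight cluster of $L$ points can fill the beam. To get accuracy $1+\epsilon$ from these results one must rebuild the graph with $\alpha\approx1/\epsilon$, and the degree bound becomes $O(1/\epsilon)^{\Delta}\log\delta$.

Later work obtains adjustable accuracy by changing the search. Al-Jazzazi et al. (2025) and Agrawal & Shiragur (2026) use a stopping rule based on distance ratios, under which the search may have to exhaust such a cluster. The closest result to ours is that of Har-Peled et al. (2026). In fixed dimension, they build one graph with $O(n)$ edges that serves every $\epsilon$. Their search backtracks and filters points by stored radii, and they show that ordinary beam search on their graph can need width $n-2$. For the ordinary algorithm, Prokhorenkova & Shekhovtsov (2020) proved that width can offset degree when the data are uniform on a sphere. For worst-case data, three questions remain.

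> 1. Is there one sparse graph on which widening the beam drives the approximation factor to $1$?

> 2. Must the degree grow with the dimension, the aspect ratio or the accuracy?

> 3. What is the least query cost that beam search can achieve on any graph?

**Our Contributions.** We answer all three. Out-degree two suffices, one graph serves every accuracy, and larger degrees cannot lower the worst-case cost by more than a factor $2^{O(\Delta)}$.

> **Theorem 1.1** (Out-degree two). *There are an absolute constant $C$ and a randomized polynomial-time algorithm that, given only $P$, builds a graph on $P$ of maximum out-degree at most two, and a start vertex, with the following property. For any $q\in X$, $k\le n$, $\epsilon\in(0,1]$ and $\eta\in(0,1)$, let*
> $$T=\big\lceil (C/\epsilon)^{\Delta}\,\log(2\delta)\,\log(2k/\eta)\big\rceil .$$
> *With probability at least $1-\eta$, beam search of any width $L\ge k+T$ is $(1+\epsilon)$-accurate after at most $k+T$ steps, and hence after at most $2(k+T)+1$ distance evaluations.*

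The graph has no auxiliary vertices, and the search reads nothing but adjacency lists and distances to $q$. Degree two is the least possible, since out-degree one forces a linear scan. In Euclidean space, one draw of the graph serves all queries at once.

> **Corollary 1.2** (All Euclidean queries). *Let $X=\mathbb R^d$ with the $\ell_2$ metric, and replace $\log(2k/\eta)$ in $T$ by $6d\log n$. With probability at least $1-1/n$, the conclusion of Theorem 1.1 holds simultaneously for all $q$, $k$ and $\epsilon$.*

No such statement holds in general metrics (Proposition 3.10).

Next, call an algorithm *comparison-based* if it learns about $q$ only by comparing $D(x,q)$ with $D(y,q)$ for $x,y\in P$. It may preprocess $P$ arbitrarily. We say that it *probes* the points appearing in its comparisons. Beam search is comparison-based for every graph and every width.

> **Theorem 1.3** (Matching lower bound). *Let $\Delta\ge1$ be an integer, let $\epsilon\in(0,1/4]$, and let $\delta\ge\epsilon^{-2}$ be a power of two. In some metric space there is a dataset of doubling dimension at most $\Delta$ and aspect ratio at most $\delta$ with the following property. Any randomized comparison-based algorithm that finds a $(1+\epsilon)$-approximate nearest neighbor of each query with probability at least $1/2$ probes at least $\frac18(4\epsilon)^{-\Delta}\log\delta$ points in the worst case.*

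Finally, a small change to the DiskANN graph removes the barrier found by Gollapudi et al.

> **Theorem 1.4** (Augmented DiskANN). *Let $G$ be $\alpha$-reachable with $\alpha>1$, and put $\gamma=\frac{\alpha+1}{\alpha-1}$. One can add $\lceil\log\delta\rceil+1$ random out-edges to each vertex so that the following holds. For any start vertex and any $q,k,\epsilon,\eta$ as above, let*
> $$N=\big\lceil(64\gamma/\epsilon)^{\Delta}\ln(k/\eta)\big\rceil .$$
> *With probability at least $1-\eta$, beam search of any width $L\ge k+N$ is $(1+\epsilon)$-accurate after $k+N+\lceil\log_\alpha 2\delta\rceil$ steps, or at termination if that comes first.*

As in the analyses of Indyk & Xu and Gollapudi et al., our time bounds count the steps needed to reach the stated accuracy. The search can be cut off at that point, and letting it continue can only improve its answer.

## 2. Preliminaries

**Notation.** We assume $n\ge2$ and scale $D$ so that the closest pair of $P$ is at distance $1$. Then $\delta$ is the diameter of $P$. Logarithms are base two unless marked otherwise, and $H=\lceil\log\delta\rceil$. For $x\in X$, write $B(x,r)=\{p\in P: D(p,x)\le r\}$.

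The doubling dimension $\Delta$ is the least number such that every ball $B(p,2r)$ with $p\in P$ is covered by at most $2^\Delta$ balls of radius $r$ centered in $P$. Note that $\Delta\ge1$. We assume nothing about $X$. We use the standard packing bound: if $R\ge r$ and the points of $Y\subseteq B(x,R)$ are pairwise more than $r$ apart, then
$$|Y|\le(8R/r)^{\Delta}.\tag{1}$$
To see this, enclose $Y$ in a ball of radius $2R$ about one of its points and halve the radius $\lceil\log(4R/r)\rceil$ times.

### 2.1. Beam Search Overview

Initially only the start vertex $s$ is *visited*. The *beam* consists of the $L$ visited points nearest to $q$, with ties broken by a fixed order on $P$. A step *expands* the nearest unexpanded point of the beam, which makes its out-neighbors visited. The search terminates when the whole beam has been expanded. At any time, its answer is the $k$ visited points nearest to $q$.

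Let $u_1,u_2,\dots$ be the vertices expanded when $L=\infty$, and call this sequence the *run*. Thus $u_t$ is the nearest vertex that is visited but unexpanded before step $t$. If the beam contains any unexpanded vertex, it contains this one. So beam search of width $L$ executes a prefix of the run, as observed by Al-Jazzazi et al. (2025). If every vertex is reachable from $s$, this prefix has length at least $\min(L,n)$.

### 2.2. Overview of Earlier Guarantees

**Definition 2.1** (Indyk & Xu, 2023). A graph on $P$ is *$\alpha$-reachable* if, for all distinct $v,a\in P$, some out-neighbor $w$ of $v$ satisfies $D(w,a)\le D(v,a)/\alpha$.

DiskANN with slow preprocessing builds such a graph, with degree $O((4\alpha)^\Delta\log\delta)$. The table compares the guarantees for accuracy $1+\epsilon$, with constant $\eta$ in the last row.

| | Search | Out-degree | $\epsilon$ chosen at | Distance evaluations |
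|---|---|---|---|---|
| Gollapudi et al., $\alpha\approx1/\epsilon$ | beam | $O(1/\epsilon)^\Delta\log\delta$ | build time | degree $\times\,O(k+\log_\alpha\delta)$ |
| Har-Peled et al., fixed $\mathbb R^d$, $k=1$ | specialized | $2^{O(d)}$ on average | query time | $O(\epsilon^{-d}+\log\delta)$ |
| Theorem 1.1 | beam | $2$ | query time | $2k+O(1/\epsilon)^\Delta\log(2\delta)\log(2k)$ |

Additive bounds like the one in the second row are also known in doubling metrics (Krauthgamer & Lee, 2004), and auxiliary structures can replace $\log\delta$ by $\log n$ (Giliberti et al., 2026). These methods use numerical distances. Theorem 1.3 and its proof show that neither improvement is available to beam search in general doubling metrics.

For greedy search from an arbitrary start, Lu & Tao (2025) show that $\Omega(n\log\delta)$ edges can be necessary even for constant $\epsilon$ and $\Delta$. Some dependence on dimension is unavoidable: Daliri et al. (2026) give $n$ points in $\mathbb R^n$ on which best-first search needs linear time on every graph.

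## 3. Overview of Proof

A cluster that traps the beam has many points, so it has many out-edges in total. In the known tight examples, the edges leaving the cluster all lead to the same place. If they are drawn independently, every step spent in the trap is a fresh chance to leave it. Section 3.1 develops this idea, which already gives Theorem 1.4.

At degree two there are two further difficulties. The many links needed to navigate at one scale must be spread over many vertices. The search must also be made to read those links before it descends to a finer scale, although we do not control the order in which it expands vertices. Sections 3.2 and 3.3 deal with these in turn. All proofs are in the appendices.

### 3.1. Escaping a Cluster

Each of our graphs consists of a deterministic *skeleton* and of random edges, drawn independently at different vertices.

**Definition 3.1** (Gates and settled points). A vertex $z$ is an *$(a,\theta)$-gate* if the skeleton has a path from $z$ to $a$ inside $B(a,\theta)$. In particular, $a$ is an $(a,\theta)$-gate for every $\theta\ge0$. Given $q,k,\epsilon$, a point $a$ is *settled* once the run has expanded either $a$ or $k$ points of $B(q,(1+\epsilon)D(a,q))$.

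**Lemma 3.2** (Gate lemma).

*(a) Suppose some path from $z$ to $a$ lies in $B(q,R)$. If, before step $t$, $z$ is visited and $a$ is unexpanded, then $D(u_t,q)\le R$.*

*(b) If an $(a,\epsilon D(a,q))$-gate is visited by the end of step $\tau$, then $a$ is settled by the end of step $\tau+k$.*

*(c) Once $a_1,\dots,a_k$ are settled, the answer is $(1+\epsilon)$-accurate.*

The path argument in (a) also underlies the analysis of Al-Jazzazi et al. (2025). To hit a gate without knowing $\epsilon$, we use distributions that are well spread at every resolution.

**Lemma 3.3** (Sampling lemma). *There are distributions $\mu_{u,i}$ on $P$, for $u\in P$ and $0\le i\le H$, that can be sampled in polynomial time and have the following property. If $a\in P\setminus\{u\}$ and $D(u,a)\le\beta\theta$ with $\beta\ge1$, then for $i=\lceil\log D(u,a)\rceil$,*
$$\mu_{u,i}(B(a,\theta))\ge(16\beta)^{-\Delta}.$$

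Random links spread over distance scales come from the small-world models of Kleinberg (2000) and, in doubling metrics, Slivkins (2005). The lemma is a simple relative of the doubling measures of Vol'berg & Konyagin (1987). For Theorem 1.4, each vertex $u$ receives an edge to one sample from each $\mu_{u,i}$.

### 3.2. A Graph of Out-Degree Two

The skeleton stores a navigating net (Krauthgamer & Lee, 2004) in linked lists whose cells are data points. Our centers form a density net in the style of Chan et al. (2006). The device of handing a point's links to a nearby point at a smaller scale comes from the bounded-degree spanners of Chan et al. (2005). The construction has an integer parameter $M$ with $2\le M<n$, fixed below.

**Centers.** Let $W(p)$ consist of the $M$ points of $P$ nearest to $p$, including $p$. Let $\rho(p)$ be the least radius with $|B(p,\rho(p))|\ge M$. Then $1\le\rho(p)\le\delta$, and $\rho$ is $1$-Lipschitz.

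Scan $P$ in nondecreasing order of $\rho$. If an earlier center lies within $16\rho(p)$ of $p$, let $c(p)$ be such a center. Otherwise make $p$ a *center* and put $c(p)=p$. Thus
$$\rho(c(p))\le\rho(p),\qquad D(p,c(p))\le16\rho(p),\tag{2}$$
$$D(c,c')>16\max\{\rho(c),\rho(c')\}\quad\text{for distinct centers } c,c'.\tag{3}$$
By (3), the sets $W(c)$ of distinct centers are disjoint.

**Nets.** Greedily choose sets of centers $N_H\subseteq N_{H-1}\subseteq\dots\subseteq N_0$ such that the points of $N_i$ are pairwise more than $2^i$ apart, and every center is within $2^i$ of $N_i$. Then $N_H$ is a single point and $N_0$ contains all centers. For $x\in N_i$, put
$$\Gamma(x,i)=\{y\in N_i\setminus\{x\}: D(x,y)\le16\cdot2^i\}.$$
Call the pair $(x,i)$ *active* if $\Gamma(x,i)\neq\emptyset$. By (1), $|\Gamma(x,i)|\le128^\Delta-1$. By (3), an active pair has $\rho(x)<2^i$. In particular, no pair $(x,0)$ is active.

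**Lemma 3.4** (Hosting lemma). *In polynomial time one can assign to each active pair $(x,i)$ a center $h$, its host, with $W(h)\subseteq B(x,2^i)$ and $\rho(h)<2^i$, so that no center hosts more than $11\cdot8^\Delta$ pairs.*

**Skeleton.** A *list* with *targets* $z_1,\dots,z_g$ is a path $v_0\to v_1\to\dots\to v_{2g}$ together with the edges $v_{2l-1}\to z_l$. Its *head* is $v_0$. Its last vertex may have one edge, to a *successor*.

Each active pair has a list called its *chain*, and each center has a list called its *directory*. For $x\in N_i$, define the *entry* $e(x,i)$ to be the head of the chain of $(x,i')$, where $i'\le i$ is largest with $(x,i')$ active. If there is no such $i'$, put $e(x,i)=x$. The skeleton has three vertex-disjoint kinds of parts.

1. **The chain of an active pair $(x,i)$** uses points of $W(h)$, where $h$ is its host. Its targets are the entries $e(y,i)$ for $y\in\Gamma(x,i)$, and the head of the next higher chain of $x$, if there is one. Its successor is $e(x,i-1)$.
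2. **The directory of a center $c$** uses points of $W(c)$ and has head $c$. Its targets are the heads of the chains hosted by $c$, and the head of the lowest chain of the form $(c,i)$, if there is one. Its successor is the first vertex of the tail of $c$, if that tail is nonempty.
3. **The tail of a center $c$** is a path through all points $p$ with $c(p)=c$ that lie in no list, in nondecreasing order of $\rho$.

The lists placed in one set $W(c)$ need at most
$$11\cdot8^\Delta(2\cdot128^\Delta+1)+22\cdot8^\Delta+3\le58\cdot1024^\Delta$$
points, a bound that does not depend on $M$. We try $M=2,4,8,\dots$ until all lists fit or $M\ge n$. This stops with $M\le2^{17\Delta}$. If $M\ge n$, we output a directed path through $P$ instead, and Theorem 1.1 and Corollary 1.2 are immediate. From now on $M<n$.

The start vertex is $s=e(x,H)$, where $N_H=\{x\}$.

**Levels.** Each vertex $p$ has a level $\lambda(p)\in\{0,\dots,H\}$. It is $i$ in the chain of $(x,i)$, it is $\lfloor\log\rho(c)\rfloor$ in the directory of $c$, and it is $\lfloor\log\rho(p)\rfloor$ in a tail. The search never sees the levels.

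**Random edges.** Vertices at odd positions of lists already have two out-edges. All other vertices have at most one, and we call them *plain*. Each plain vertex $u$ draws $i$ uniformly from $\{0,\dots,H\}$ and samples $x\sim\mu_{u,i}$. It then does one of the following, each with probability $1/2$.

- **(A)** Add an edge to $e(y,\lambda(u))$, where $y$ is a point of $N_{\lambda(u)}$ nearest to $x$.
- **(B)** Draw $p$ uniformly from $W(x)$, and add an edge to $p$ if $\lambda(p)>\lambda(u)$.

This completes the graph. For a center $c$, write $c_i$ for a fixed point of $N_i$ nearest to $c$.

**Lemma 3.5** (Local paths). *The skeleton contains the following paths.*

*(a) For each $a\in P$, a path from some center $c$, called the owner of $a$, to $a$ inside $B(c,16\rho(a))$.*

*(b) For each center $c$ and $0\le i\le H$, a path from $e(c_i,i)$ to $c$ inside $B(c,2^{i+1})$.*

*(c) For each center $c$, each $y\in N_l$ and each integer $j\ge l$ with $D(y,c)\le5\cdot2^j$, a path from $e(y,l)$ to $c$ inside $B(c,8\cdot2^j)$.*

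In particular, every vertex is reachable from $s$.

**Lemma 3.6** (Level packing). *For $x\in X$ and $\beta\ge1$, the ball $B(x,\beta2^i)$ contains at most $2M(32\beta)^\Delta$ vertices of level $i$.*

### 3.3. Convergence Rate of Beam Search

A chain's downward edge comes after all of its sideways links. Moreover, a random edge can enter the middle of a chain only from a lower level. So when the search first descends below a level through a chain, it has already seen that chain's alternatives. This leads to the central lemma.

**Lemma 3.7** (Confinement lemma). *Let $q\in X$ and $a\in P$, and put $\sigma=D(q,a)+16\rho(a)$. For every outcome of the random edges, if $a$ is unexpanded before step $t$, then*
$$D(u_t,q)\le\max\{5\cdot2^{\lambda(u_t)},\,10\sigma\}.$$

By Lemma 3.6, the search can therefore expand only a few vertices of each high level. It may meet many vertices of low level, but all of them are close enough to $a$ to have a good chance of pointing to a gate. To state this, for integers $j$ and $m\ge0$ define
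$$A(a,j,m)=\{u\ne a:\ u\text{ is plain},\ \lambda(u)\le j-6,\ D(u,a)\le2^{j+m}\}.$$
Let $Z(a,j)=\{a\}$ if $16\rho(a)>2^j$. Otherwise let $Z(a,j)$ be the set of $(a,9\cdot2^j)$-gates.

**Lemma 3.8** (Hitting lemma). *Each $u\in A(a,j,m)$ has a random edge into $Z(a,j)$ with probability at least*
$$p_m=\frac{1}{2M(H+1)\,2^{(m+9)\Delta}}.$$

Together these lemmas bound the time needed to find a gate.

**Proposition 3.9** (Time to reach a gate). *There is an absolute constant $C$ such that the following holds for all $q\in X$, $a\in P$, $\epsilon\in(0,1]$ and $\Lambda\ge1$. With probability at least $1-e^{-\Lambda}$, the run visits an $(a,\epsilon D(a,q))$-gate within $(C/\epsilon)^\Delta\log(2\delta)\,\Lambda$ steps.*

Theorem 1.1 follows by applying this to $a_1,\dots,a_k$. The same argument also gives exact recall. After step $T$, and until all of $a_1,\dots,a_k$ are expanded, Lemma 3.2(a) keeps the run inside $B(q,(1+\epsilon)D(a_k,q))$. So a width and step budget of $T+|B(q,(1+\epsilon)D(a_k,q))|$ recover the true $k$ nearest neighbors with probability at least $1-\eta$.

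### 3.4. Tightness

For Theorem 1.3, we place about $\epsilon^{-\Delta}$ isolated points at each of about $\log\delta$ scales. The query can single out any one of them without changing the order of all other points. This is in the spirit of the examples with which Lu & Tao (2025) bound the number of edges needed by greedy search.

The last result shows that, outside Euclidean space, the probability in Theorem 1.1 must in general be taken for each query separately.

**Proposition 3.10** (No guarantee for all queries in general metrics). *Let $R,T\ge1$ be integers and let $n\ge12RT$. In some metric space there is an $n$-point dataset with $\Delta\le2$ and $\delta\le n^2$ such that, for every graph of out-degree at most $R$ and every start vertex, one of the following holds.*

1. *For some query $q\in P$, the run does not visit $q$ within $T$ steps.*
2. *For some query, the run visits no $(1+\frac1{14RT})$-approximate nearest neighbor within $n/2$ steps.*

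Taking $R$ and $T$ polylogarithmic in $n$ shows that no graph of polylogarithmic degree has cost $\operatorname{poly}(1/\epsilon,\log\delta)$ for all queries and all $\epsilon$ at once.

## 4. Conclusion

In doubling metrics, beam width can do the work that earlier guarantees assigned to degree. Two out-edges per point give every accuracy, at a cost that is optimal for comparison-based search up to a factor $2^{O(\Delta)}$. A few random edges also let $\alpha$-reachable graphs benefit from a wider beam.

These results are theoretical. The constant in Theorem 1.1 is large and unoptimized (the proof gives $C=2^{41}$), and we report no experiments. It remains open whether the fast incremental constructions used in practice can be randomized to obtain a similar guarantee.

# A. Escaping a Cluster

### A.1. Proof for Lemma 3.2

*Proof.* (a) Consider the first vertex of the path that is unexpanded before step $t$. It is either $z$ or an out-neighbor of an expanded vertex, so it is visited. Hence $u_t$ is at least as close to $q$ as this vertex.

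(b) The gate's path lies in $B(q,(1+\epsilon)D(a,q))$. If $a$ is still unexpanded after step $\tau+k$, then by (a) the vertices $u_{\tau+1},\dots,u_{\tau+k}$ all lie in this ball.

(c) Fix $j\le k$. If $a_1,\dots,a_j$ are all expanded, then $D(b_j,q)\le D(a_j,q)$. Otherwise some $a_i$ with $i\le j$ is settled but unexpanded. Then $k$ visited points lie within $(1+\epsilon)D(a_i,q)\le(1+\epsilon)D(a_j,q)$ of $q$. $\square$

### A.2. Proof for Lemma 3.3

*Proof.* For $p\in P$ and $R>0$, let $\nu_{p,R}$ be a distribution on $B(p,3R/2)$ that maximizes
$$\min_{a\in B(p,R)}\nu_{p,R}(B(a,R/2)).$$
This is a linear program. Its value is at least $2^{-\Delta}$, as witnessed by the uniform distribution on the centers of a minimum cover of $B(p,R)$ by balls of radius $R/2$.

Put $x_0=u$ and draw $x_{l+1}\sim\nu_{x_l,2^{i-l}}$. The sequence is constant once $2^{i-l}\le1/2$. Let $\mu_{u,i}$ be the law of its final value $x$.

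Now take $i=\lceil\log D(u,a)\rceil$, so that $0\le i\le H$ and $D(u,a)\le2^i<2\beta\theta$. Let $m=\lceil\log 8\beta\rceil$. Whenever $D(x_l,a)\le2^{i-l}$, we have $D(x_{l+1},a)\le2^{i-l-1}$ with probability at least $2^{-\Delta}$. Hence $D(x_m,a)\le2^{i-m}$ with probability at least $2^{-m\Delta}\ge(16\beta)^{-\Delta}$. The remaining moves have total length at most $3\cdot2^{i-m}$. On this event, therefore, $D(x,a)\le4\cdot2^{i-m}\le\theta$. $\square$

### A.3. Proof for Theorem 1.4

We first record a fact that is also used in Appendix C.

**Lemma A.1.** *Fix $q$ and sets $A,Z\subseteq P$ that do not depend on the random edges. Suppose each $u\in A$ has a random edge into $Z$ with probability at least $p$. Then with probability at most $e^{-pN}$, the run expands at least $N$ vertices of $A$ and none of the first $N$ has such an edge.*

*Proof.* Reveal the random edges of a vertex when it is expanded. The choice of $u_t$ depends only on the edges of $u_1,\dots,u_{t-1}$. So each expanded vertex of $A$ succeeds with conditional probability at least $p$. $\square$

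*Proof of Theorem 1.4.* The skeleton is $G$. Iterating Definition 2.1 gives a path from any $v$ to any $a$ inside $B(a,D(v,a))$. So every point of $B(a,\theta)$ is an $(a,\theta)$-gate.

Fix $a\in\{a_1,\dots,a_k\}$. Put $r=D(a,q)$ and $A=B(a,4\gamma r)\setminus\{a\}$. By Lemma 3.3, each $u\in A$ has a random edge into $B(a,\epsilon r)$ with probability at least $(64\gamma/\epsilon)^{-\Delta}$. By Lemmas A.1 and 3.2(b), except with probability $\eta/k$, the point $a$ is settled once $N+k$ vertices of $A$ have been expanded.

It remains to show that, by the time stated in the theorem, the search has expanded either $a$ or $N+k$ vertices of $A$. A union bound and Lemma 3.2(c) then finish the proof.

Write $d_t=D(u_t,q)$. Suppose $a$ is unexpanded before step $t$, and let $t'<t$. The vertex $u_{t'}$ has a visited out-neighbor within $(d_{t'}+r)/\alpha$ of $a$. Lemma 3.2(a) gives $d_t\le r+(d_{t'}+r)/\alpha$, that is,
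$$d_t-\gamma r\le(d_{t'}-\gamma r)/\alpha.\tag{4}$$

Let $t_0=\lceil\log_\alpha2\delta\rceil$. Since $d_1\le r+\delta$, iterating (4) gives $d_t\le\gamma r+\frac12$ for $t>t_0$. If also $u_t\ne a$, then $1\le D(u_t,a)\le(\gamma+1)r+\frac12$. This implies $D(u_t,a)\le2(\gamma+1)r\le4\gamma r$, so $u_t\in A$. Thus the claim holds after $t_0+N+k$ steps.

Suppose instead that the search terminates earlier, just before step $t$ of the run, with $a$ unexpanded. Its beam then consists of $L$ expanded vertices $u_{t'}$ with $d_{t'}\le d_t$. By (4), $d_t\le\gamma r$. So all $L\ge N+k$ of these vertices belong to $A$. $\square$

# B. Structure of the Graph

We begin with two bounds on $\rho$. First, for a center $c$,
$$\rho(c)/2\le\rho(p)\le2\rho(c)\qquad\text{for all }p\in W(c).\tag{5}$$
The upper bound is the Lipschitz property. If the lower bound failed, (2) would give $c(p)\ne c$ and $D(c,c(p))\le\rho(c)+8\rho(c)$, contradicting (3).

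Second, every vertex satisfies
$$\rho(p)<4\cdot2^{\lambda(p)}.\tag{6}$$
This is immediate in a tail. In a directory it follows from (5), and in a chain from (5) and the bound $\rho(h)<2^i$ of Lemma 3.4.

### B.1. Proof for Lemma 3.4

*Proof.* For a center $x$, let $J(x)$ be the set of integers $j$ such that some center lies at a distance in $(2^j,2^{j+1}]$ from $x$. Note that $J(x)\subseteq\{0,\dots,H\}$. For $j\in J(x)$, choose $w(x,j)\in N_j$ within $2^j$ of such a center. Then $w(x,j)\neq x$ and $D(x,w(x,j))\le3\cdot2^j$.

Given an active pair $(x,i)$, let $j$ be the largest element of $J(x)$ with $j\le i-2$, and take $h=w(x,j)$. If there is no such $j$, take $h=x$.

If $h=x$, both geometric requirements follow from $\rho(x)<2^i$. Otherwise they follow from (3), which gives
$$D(x,h)+\rho(h)\le\tfrac{17}{16}\cdot\tfrac34\cdot2^i<2^i .$$

Next, fix $x$ and fix the value of $j$, allowing the value "none". Let $j^+$ be the next element of $J(x)$, or its least element in the case "none". If an active pair $(x,i)$ selects this $j$, then a point of $\Gamma(x,i)$ shows that $J(x)$ meets $[i,i+3]$. So $j^+$ exists, and $i-1\le j^+\le i+3$. At most five values of $i$ are possible.

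Finally, fix a host $h=w(x,j)$. We have $x\in N_i\subseteq N_{j+2}$ and $0<D(x,h)<2^{j+2}$, so $h\in N_j\setminus N_{j+2}$. This leaves at most two values of $j$. For each of them, (1) allows at most $8^\Delta$ points $x\in N_{j+2}\cap B(h,2^{j+2})$. Counting also the pairs with $x=h$, the center $h$ hosts at most $5(1+2\cdot8^\Delta)\le11\cdot8^\Delta$ pairs. $\square$

### B.2. Proof for Lemma 3.5

*Proof.* (a) Suppose $a$ lies in a list placed in $W(c)$. The directory of $c$ leads to $a$ within $W(c)$, and $W(c)\subseteq B(c,2\rho(a))$ by (5).

Suppose instead that $a$ lies in the tail of $c$. Follow the directory of $c$ and then the tail. By (2), the directory lies within $\rho(c)\le\rho(a)$ of $c$. Each tail vertex $p$ up to $a$ lies within $16\rho(p)\le16\rho(a)$ of $c$.

For (b) and (c), note that $e(x,i)\in B(x,2^i)$ for every $x\in N_i$. The skeleton allows three moves from $e(x,i)$.

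- **Down**, if $i\ge1$: to $e(x,i-1)$, inside $B(x,2^i)$. If $(x,i)$ is inactive, the two entries coincide. Otherwise follow the chain to its successor.
- **Sideways**, if $y\in N_i$ and $D(x,y)\le16\cdot2^i$: to $e(y,i)$, inside $B(x,2^i)\cup B(y,2^i)$. If $y\ne x$, then $(x,i)$ is active and $e(y,i)$ is a target of its chain.
- **Up**, if $x\in N_{i+1}$: to $e(x,i+1)$, inside $B(x,2^{i+1})$. If $(x,i+1)$ is inactive, the two entries coincide. Otherwise $e(x,i+1)$ is a target of the list headed by $e(x,i)$. That list is either a lower chain of $x$ or the directory of $x$, which lies within $\rho(x)<2^{i+1}$ of $x$.

(b) For $i\ge1$, move down from $e(c_i,i)$ and then sideways to $e(c_{i-1},i-1)$. The second move is allowed because $D(c_i,c_{i-1})\le3\cdot2^{i-1}$. Both moves stay in $B(c,2^{i+1})$. Repeating this, we arrive at $e(c_0,0)=c$.

(c) If $j>H$, we may replace $j$ by $H$. Put $y_l=y$, and for $l\le i<j$ let $y_{i+1}$ be a point of $N_{i+1}$ nearest to $y_i$. Then $D(y_i,y_{i+1})\le2^{i+1}$, so every $y_i$ is within $2\cdot2^j$ of $y$ and within $7\cdot2^j$ of $c$.

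From $e(y_i,i)$, move sideways to $e(y_{i+1},i)$ and then up to $e(y_{i+1},i+1)$. On reaching $e(y_j,j)$, move sideways to $e(c_j,j)$, which is allowed because $D(y_j,c_j)\le8\cdot2^j$. Finish with (b). Every vertex used is within $2^j$ of some $y_i$ or within $2^{j+1}$ of $c$. $\square$

### B.3. Proof for Lemma 3.6

*Proof.* A chain of a pair $(y,i)$ meets the ball only if $y\in N_i\cap B(x,2\beta2^i)$. By (1) there are at most $(16\beta)^\Delta$ such chains, and each has at most $M$ vertices.

Every other vertex $p$ of level $i$ has $\rho(p)\ge2^{i-1}$, by (5) or by definition. Among such vertices in the ball, take a maximal subset with pairwise distances greater than $2^{i-2}$. It has at most $(32\beta)^\Delta$ members. The balls of radius $2^{i-2}$ about its members cover all these vertices, and each contains fewer than $M$ points. $\square$

# C. Convergence Analysis of Beam Search

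### C.1. Proof for Lemma 3.7

We use two properties of the edges. First, every edge $w\to u$, deterministic or random, is of at least one of the following types.

- **(E1)** $\lambda(u)\ge\lambda(w)$.
- **(E2)** $u=e(y,\lambda(w))$ for some $y\in N_{\lambda(w)}$.
- **(E3)** $w$ is the last vertex of the chain of a pair $(y,\lambda(w))$, and $u=e(y,\lambda(w)-1)$.

Indeed, the sideways links of chains and the random edges (A) have type (E2), and the successor edges of chains have type (E3). All other edges have type (E1). For the targets of a directory, this follows from the bounds $\rho(h)<2^i$ and $\rho(x)<2^i$ for an active pair $(x,i)$ with host $h$. For edges into and along a tail, it follows from (2) and the order of the tail. For the rest it holds by definition.

Second, consider a chain vertex other than the head. It is not $s$, and every edge into it comes from its predecessor or is a random edge (B). In the latter case the edge comes from a strictly lower level.

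*Proof of Lemma 3.7.* Let $c$ be the owner of $a$, so that $D(q,c)\le\sigma$. Write $e_i=e(c_i,i)$ and $i^*=\lceil\log\sigma\rceil$. Throughout, we consider only steps $t$ before which $a$ is unexpanded.

Suppose $h\ge i^*$ and some $e_i$ with $i\le h+1$ is visited before step $t$. By Lemma 3.5(a) and (b), there is a path from $e_i$ to $a$ inside $B(c,2^{h+2})$. Since $D(q,c)\le2^h$, Lemma 3.2(a) gives
$$D(u_t,q)\le5\cdot2^h\qquad\text{and}\qquad D(u_t,c)\le6\cdot2^h.\tag{7}$$

For $t\ge0$, define
$$h_t=\max\big\{i^*,\ \min\{H,\lambda(u_1),\dots,\lambda(u_t)\}\big\}.$$

**Claim.** *Some $e_i$ with $i\le h_t+1$ is visited before step $t$.*

The lemma follows from the claim and (7), because $h_t\le\max\{i^*,\lambda(u_t)\}$ and $2^{i^*}<2\sigma$.

We prove the claim by induction on $t\ge1$. Put $h=h_{t-1}$. Some $e_i$ with $i\le h+1$ is visited before step $t$. For $t=1$ this is $s=e_H$, and for $t>1$ it is the induction hypothesis. If $h_t=h$, we are done.

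Otherwise, write $u=u_t$ and $\lambda=\lambda(u)$. Then $\lambda<h\le H$, and every vertex expanded earlier has level at least $h$. Since $h_t\ge\lambda$, it suffices to show that $e_{\lambda+1}$ is visited before step $t$.

Either $u=s$, or $u$ was reached by an edge from a vertex $w$ expanded earlier. That edge is not of type (E1). In both cases, $u=e(y,j)$ for some $y\in N_j$ with $j\ge h-1\ge\lambda$. Moreover, $j=h-1$ only if $w$ is the last vertex of the chain of $(y,h)$.

By the definition of an entry, $u$ is the head of the chain of $(y,\lambda)$ or is $y$ itself. In either case $D(u,y)\le2^\lambda$, and
$$(y,i)\text{ is inactive and } e(y,i)=u\qquad\text{for all }\lambda<i\le j.\tag{8}$$
By (7), $D(y,c)\le7\cdot2^h$.

*Case 1: $j>\lambda$.* Let $i=\max\{h-1,\lambda+1\}$, so that $\lambda<i\le j$. We have
$$D(y,c_i)\le7\cdot2^h+2^i\le15\cdot2^i.$$
Since $(y,i)$ is inactive, $c_i=y$. Now suppose $c_l=y$ for some $l$ with $\lambda+1<l\le j$. Then $D(y,c_{l-1})\le3\cdot2^{l-1}$, and since $(y,l-1)$ is inactive, $c_{l-1}=y$. Descending in this way gives $c_{\lambda+1}=y$. By (8), $e_{\lambda+1}=u$, which is visited before step $t$.

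*Case 2: $j=\lambda$.* Then $\lambda=h-1$, and the last vertex of the chain of $(y,h)$ was expanded before step $t$. No vertex of level below $h$ was expanded before step $t$. So until then, a vertex of this chain other than its head could be visited only from its predecessor. The whole chain has therefore been expanded. Since $D(y,c_h)\le8\cdot2^h$, either $c_h=y$ or $c_h\in\Gamma(y,h)$. Thus $e_h=e_{\lambda+1}$ is the head of this chain or one of its targets, and it is visited before step $t$. $\square$

### C.2. Proof for Lemma 3.8

*Proof.* Apply Lemma 3.3 with $\theta=2^{j-5}$ and $\beta=2^{m+5}$. The point $x$ sampled by $u$ satisfies $D(x,a)\le2^{j-5}$ with probability at least $2^{-(m+9)\Delta}/(H+1)$. Condition on such an $x$.

Suppose $16\rho(a)>2^j$. The ball $B(x,D(x,a))$ is contained in $B(a,2^{j-4})$, which has fewer than $M$ points. So $a\in W(x)$. By (6), $\lambda(a)>j-6\ge\lambda(u)$. Hence, with probability $1/(2M)$, option (B) is chosen and adds the edge $u\to a$.

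Suppose $16\rho(a)\le2^j$, and let $c$ be the owner of $a$. Then $D(a,c)\le2^j$ and $D(x,c)\le2\cdot2^j$. With probability $1/2$, option (A) is chosen. Its point $y$ satisfies $D(x,y)\le D(x,c_{\lambda(u)})\le3\cdot2^j$, so $D(y,c)\le5\cdot2^j$. By Lemma 3.5(c) and (a), a skeleton path leads from $e(y,\lambda(u))$ to $a$ inside $B(c,8\cdot2^j)\subseteq B(a,9\cdot2^j)$. $\square$

### C.3. Proof for Proposition 3.9

*Proof.* Put $r=D(a,q)$ and $\sigma=r+16\rho(a)$. Let $j$ be the largest integer with
$$2^j<\max\{\epsilon r/9,\ 16\rho(a)\},$$
and let $m=\lceil\log(256/\epsilon)\rceil$. Then $j\ge3$, and
$$2^j\le\sigma\le(9/\epsilon+1)2^{j+1}\le20\cdot2^j/\epsilon.$$
In particular, $11\sigma\le2^{j+m}$.

Write $A=A(a,j,m)$ and $Z=Z(a,j)$. Either $Z=\{a\}$ or $9\cdot2^j<\epsilon r$. So every member of $Z$ is an $(a,\epsilon r)$-gate.

Let $\tau$ be the step in which a member of $Z$ is first visited, with $\tau=0$ if $s\in Z$. This step exists because $a\in Z$ and $a$ is reachable. None of $u_1,\dots,u_\tau$ equals $a$, so Lemma 3.7 applies to all of them. We count them in three groups.

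*Plain vertices of level at least $j-5$.* Such a vertex, of level $i$, lies within $\max\{5\cdot2^i,10\sigma\}\le2^{m+5}\cdot2^i$ of $q$. By Lemma 3.6, there are at most
$$(H+1)\cdot2M\cdot2^{(m+10)\Delta}=2^\Delta/p_m$$
of them over all levels.

*Plain vertices of level at most $j-6$.* These lie within $10\sigma$ of $q$, hence within $11\sigma$ of $a$, so they belong to $A$. Let $F(a,j,m)$ be the bad event of Lemma A.1 for $A$, $Z$ and $N=\lceil\Lambda/p_m\rceil$. By Lemma 3.8, it has probability at most $e^{-\Lambda}$. Outside this event, the group has at most $\lceil\Lambda/p_m\rceil$ members.

*Vertices that are not plain.* The start vertex is plain. Every edge into a non-plain vertex is either the edge from its predecessor in a list or a random edge, so it comes from a plain vertex. Out-degrees are at most two. Hence this group is at most twice as large as the other two together.

Now use $M\le2^{17\Delta}$, $2^m\le512/\epsilon$ and $H+1\le2\log(2\delta)$. Outside $F(a,j,m)$,
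$$\tau\le3\left(\frac{2^\Delta}{p_m}+\Big\lceil\frac{\Lambda}{p_m}\Big\rceil\right)\le\frac{6\cdot2^\Delta\Lambda}{p_m}\le\Big(\frac{2^{41}}{\epsilon}\Big)^{\Delta}\log(2\delta)\,\Lambda.\qquad\square$$

### C.4. Proofs for Theorem 1.1 and Corollary 1.2

*Proof of Theorem 1.1.* The graph has out-degree at most two, and each stage of its construction takes time polynomial in $n$ and $H$. Apply Proposition 3.9 to $a_1,\dots,a_k$ with $\Lambda=\log(2k/\eta)$. With probability at least $1-\eta$, a gate for each of them is visited within $T$ steps. By Lemma 3.2, the run is $(1+\epsilon)$-accurate after $\min(k+T,n)$ steps. By Section 2.1, beam search of width $L\ge k+T$ executes all of these steps. $\square$

*Proof of Corollary 1.2.* Take $\Lambda=6d\log n$. The sets $A(a,j,m)$ and $Z(a,j)$ do not depend on $q$. So the event $F(a,j,m)$ depends on $q$ only through the order that $q$ induces on $P$.

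This order is constant on each face of the arrangement of the $g=\binom n2$ bisecting hyperplanes. The number of faces of all dimensions is at most
$$\sum_{i=0}^d2^i\binom gi\le(2g+1)^d\le n^{2d}$$
(see Edelsbrunner, 1987).

If $T\ge n$, the search expands all of $P$ and there is nothing to prove. Otherwise $H+1\le n$ and $m\le n$. If $j\ge H+4$, then $2^j\ge16\rho(a)$ and $B(a,9\cdot2^j)=P$, so $s\in Z(a,j)$ and $\tau=0$. Thus only the $H+1$ values $3\le j\le H+3$ matter.

At most $n^{2d+3}$ events remain, each of probability at most $e^{-\Lambda}\le n^{-2d-4}$. When none occurs, the proof of Theorem 1.1 applies to every $q$, $k$ and $\epsilon$. $\square$

# D. Tight Examples

In this appendix we do not rescale distances. We specify a query by its distances to $P$, that is, by a positive function $f$ on $P$ with
$$|f(x)-f(y)|\le D(x,y)\le f(x)+f(y)\qquad\text{for all }x,y\in P.\tag{9}$$
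All such queries live in one metric space. Map each $x\in P$ to $D(x,\cdot)\in\mathbb R^P$, with the supremum norm. This map is an isometry, and (9) gives $\|f-D(x,\cdot)\|_\infty=f(x)$.

### D.1. Proof for Theorem 1.3

*Proof.* Let $H=\log\delta$, $b=2^\Delta$ and $m=\lfloor\log(1/\epsilon)\rfloor-1$. Then $1\le m<\lfloor H/2\rfloor$.

**The dataset.** Consider strings over $\{0,\dots,b-1\}$ with positions $1,\dots,H$. Two distinct strings are at distance $2^i$, where $i$ is the highest position in which they differ. Any set of strings has aspect ratio at most $\delta$. It has doubling dimension at most $\Delta$, because splitting a ball by the symbol in its highest free position gives at most $b$ balls of half the radius.

For $\lfloor H/2\rfloor<i\le H$, let $P_i$ consist of the strings with a $1$ in position $i$, arbitrary symbols in positions $i-m,\dots,i-1$, and zeros elsewhere. Call these strings *needles*. Their number is
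$$K=\lceil H/2\rceil\, b^m\ge\max\Big\{4,\ \tfrac12(4\epsilon)^{-\Delta}\log\delta\Big\}.$$
Let $P_0$ be any set of strings that vanish above position $\lfloor H/2\rfloor$. It may be empty, and serves only to let $n$ vary. Let $P$ be the union of all these blocks. Order $P$ by nondecreasing block index, and let $\xi:P\to(0,\frac12)$ be strictly increasing in this order.

**The queries.** For a needle $a\in P_i$, define
$$f_a(a)=2^i-2^{i-m-1},\qquad f_a(x)=2^{\max(i,l)}+\xi(x)\quad\text{for }x\in P_l\setminus\{a\}.$$
We check (9) for distinct $x,y$. Name them so that $y\ne a$ and the block index $l$ of $y$ is at least that of $x$. Then $D(x,y)\le2^{\max(i,l)}\le f_a(y)$, which gives the right-hand inequality. For the left-hand inequality there are three cases.

- If $l>i$ and $x$ is in a lower block, then $D(x,y)=2^l$, and both values lie in $[1,2^l+\frac12]$.
- If $l=i$ and $x=a$, the values differ by at most $2^{i-m-1}+\frac12\le2^{i-m}\le D(a,y)$.
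- In all remaining cases $x\ne a$, and the values differ by less than $\frac12$.

The only pairs that cannot be named in this way consist of $a$ and a point $x$ of a lower block. For these, $D(a,x)=2^i\le f_a(x)$, and the values differ by at most $2^{i-m-1}+\frac12\le2^i$. So (9) holds.

**The bound.** Since $2^{-m-1}\ge\epsilon$, every $x\ne a$ has $f_a(x)>2^i>(1+\epsilon)f_a(a)$. Thus $a$ is the only correct answer. Moreover, $f_a$ orders $P\setminus\{a\}$ according to the fixed order, whatever the needle $a$ is.

Consider an algorithm that probes at most $t$ points, and fix its random bits. Simulate it, up to $t$ probes, answering every comparison by the fixed order. The probed points and the output number at most $t+1$. If $a$ is not among them, the execution on $f_a$ coincides with the simulation and does not output $a$. So for a uniformly random needle, the success probability is at most $(t+1)/K$. Hence $t\ge K/2-1\ge K/4$. $\square$

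With $P_0=\emptyset$ the bound is $n/4$. So $\log\delta$ in Theorem 1.1 cannot be replaced by any power of $\log n$.

### D.2. Proof for Proposition 3.10

*Proof.* Let $K=6RT$. Take the following points on the real line:
$$P=\{0,-1,\dots,-(n-K-1)\}\cup\{n,2n,\dots,Kn\}.$$
Call the last $K$ points *needles*. Each is at distance at least $n$ from every other point. We have $\Delta\le2$, and the diameter is less than $h=(K+1)n\le n^2$.

Suppose the first alternative fails. Then each $x\in P$ has a path from $s$ with at most $T$ edges. Let $S_x$ consist of the vertices of this path and their out-neighbors, so that $|S_x|\le1+R(T+1)\le3RT$. By averaging, some needle $a$ belongs to at most half of the $n$ sets $S_x$.

Let $U$ be the union of the paths to those $x$ with $a\notin S_x$. Then $|U|\ge n/2$, and every vertex of $U$ is reachable from $s$ within $U$. The needle $a$ is neither in $U$ nor an out-neighbor of a vertex of $U$.

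Define $f=h$ on $U$, $f(a)=h-n/2$, and $f=h+\frac12$ elsewhere. Any two of these values sum to at least $h$. They differ by at most $\frac12$ if neither point is $a$, and by at most $n$ otherwise. So (9) holds. Since
$$\frac{h}{h-n/2}=1+\frac1{2K+1}>1+\frac1{14RT},$$
the only $(1+\frac1{14RT})$-approximate nearest neighbor is $a$.

As long as only vertices of $U$ have been expanded, $a$ is unvisited. If $U$ is not yet exhausted, it contains a visited, unexpanded vertex, and this vertex is closer to the query than every visited vertex outside $U$. So the run spends its first $|U|\ge n/2$ steps in $U$ without visiting $a$. $\square$
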